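# Whole-horizon service levels from a single uncertainty budget in robust inventory control

Claude

*Autonomous unpublished manuscript*

**Abstract** A robust inventory plan with a single uncertainty budget $\Gamma$ comes with bounds on the probability of a stockout in any one period. This paper asks what the budget guarantees for all $N$ periods together, in the worst case over the demand ranges. Demands are independent, and their deviations from the mean, normalized to $[-1,1]$, have given distributions. Suppose the variances of these deviations are bounded away from zero and sum to $v_N$, and that $\Gamma/\sqrt{v_N}\to c\in(0,\infty)$. We show that the worst-case probability of never stocking out converges to $\min_{m\ge1}(2\Phi(c\sqrt m)-1)^m$, where $\Phi$ is the standard normal distribution function. In this limit, equal ranges are the worst case exactly up to a stockout risk of about 37%. For identically distributed deviations with a bounded, symmetric, unimodal density, we also prove a bound for every $N$. Under an explicit condition on $\Gamma$, it shows that the last-period bound of Kang, Brisimi and Paschalidis holds unchanged for the whole horizon. For each risk below the threshold and all large $N$, it determines the smallest safe budget to within one unit. That budget has order $\sqrt N$, whereas adding the per-period bounds requires order $\sqrt{N\log N}$.

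**Keywords** Robust optimization, Uncertainty budget, Inventory control, Joint chance constraints, Maximal inequalities.

## 1 Introduction

Robust optimization lets a planner hedge against uncertain demand by solving a linear program. In the model of Bertsimas and Sim [BS04], an *uncertainty budget* sets the amount of hedging, and a probability bound converts the budget into a guarantee for each constraint. Bertsimas and Thiele [BT06] brought this model to inventory control, with a separate budget for each period.

Kang, Brisimi and Paschalidis [KBP15] used one budget for the entire horizon, because the same demand enters many constraints. They bounded the stockout probability of each period in terms of the distributions of the normalized demands. Their *a priori* bound is valid whatever the demand ranges are.

Their budget is thus global, while their guarantee concerns one period at a time. We ask for the corresponding global guarantee: *what probability of having no stockout at all does a single budget ensure, whatever the demand ranges are?* For equal ranges this is a question about the maximum of a random walk. For unequal ranges the safety stock moves with the largest ranges seen so far, and growing ranges can create several nearly independent opportunities for a stockout.

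The usual routes to a joint guarantee are expensive here. For identically distributed deviations, adding the $N$ bounds of [KBP15] requires a budget of order $\sqrt{N\log N}$. Making the uncertainty set contain the realized demands requires order $N$. Bertsimas, den Hertog and Pauphilet [BHP21] developed probabilistic guarantees for general convex uncertainty sets. Bertsimas et al. [BMHD26] obtained asymptotically exact protection for one constraint from a weighted central limit theorem, and noted that their approach needs a union bound for joint constraints. Joint chance constraints can also be approximated instance by instance, as in Chen et al. [CSST10] and Gicquel and Cheng [GC18]. To our knowledge, the worst-case joint guarantee of a given budget has not been determined.

The closest probabilistic results are the maximal inequalities for moving boundaries of Hájek and Rényi [HR55], Birnbaum and Marshall [BM61], and Bickel [Bic70]. For symmetric deviations, a two-parameter argument in the spirit of Wichura [Wic69] already removes the logarithm above. As we explain in Section 2.2, it overstates small risks by a factor of two in the limit.

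We establish three results for independent demands.

(*i*) For deviations with variances bounded away from zero, we find the exact limit of the worst-case service level (Theorem 3). No symmetry is needed. In the limit, the worst case consists of $m$ seasons of equal total normalized variance, each with much larger ranges than the one before. A single season is worst if and only if the risk is at most $\epsilon^*\approx0.374$.

(*ii*) For bounded, symmetric, unimodal densities, we give a bound for every horizon (Theorem 1). For identically distributed deviations, and under an explicit condition on the budget, it turns the last-period bound of [KBP15] into a whole-horizon bound with no loss (Theorem 2).

(*iii*) For identically distributed deviations with such a density, a fixed risk $\epsilon<\epsilon^*$, and all large $N$, the smallest safe budget is within one unit of the $(1-\epsilon/2)$-quantile of the sum of the deviations (Theorem 4).

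The method also gives a sharp one-sided Hájek–Rényi inequality for Brownian motion (Proposition 1).

The proofs use several known devices: truncation of the largest weights [MS90, BS04], induction with a tail function as in [BGH01], Harris's inequality [Har60], and Lindeberg's replacement. The additional observation is that a rise in the ranges acts as a convex combination of continuing a random walk and restarting it. A concave estimate of the probability of no further stockout is smallest at one of these two extremes.

Section 2 sets up the problem and proves the lemma that splits the horizon into seasons. Section 3 derives the bounds, inverts them to obtain safe budgets, and revisits the example of [KBP15]. Section 4 concludes.

**Notational Conventions:** Vectors are in boldface. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $F_v(y)\triangleq2\Phi(y/\sqrt v)-1$ for $v>0$. For $y\ge0$, $F_v(y)$ is the probability that standard Brownian motion stays below $y$ up to time $v$. Given random variables $z_j$, we put $S_k\triangleq z_1+\dots+z_k$ and $Z(A)\triangleq\sum_{j\in A}z_j$.

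## 2 Robust Inventory Control with a Single Budget

### 2.1 Problem Setting

The demand in period $k=1,\dots,N$ is $w_k=\overline w_k+\hat w_kz_k$. We call $\hat w_k>0$ the *range* and $z_k$ the *deviation*. Throughout, the $z_k$ are independent, have mean zero, and take values in $[-1,1]$. Orders $u_k\ge0$ are fixed in advance, and shortages are backlogged. The inventory at the end of period $k$ is therefore $x_{k+1}=x_1+\sum_{j\le k}(u_j-w_j)$.

For a budget $\Gamma\in(0,N]$, the robust problem of [KBP15] requires $x_{k+1}\ge0$ for all $k$ and all $\mathbf z\in[-1,1]^N$ with $\sum_j|z_j|\le\Gamma$. Equivalently, $x_1+\sum_{j\le k}u_j\ge\sum_{j\le k}\overline w_j+M(k)$ for all $k$, where the safety stock is

$$M(k)\triangleq\max\Big\{\sum_{j\le k}\hat w_jy_j\ \Big|\ 0\le y_j\le1,\ \sum_{j\le k}y_j\le\Gamma\Big\}.$$

When $x_1=0$, the optimal plan makes all these constraints binding [KBP15, Theorem 5]. Its *whole-horizon service level* is then

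$$\alpha(\hat{\mathbf w},\Gamma)\triangleq\mathbf P\Big[\sum_{j\le k}\hat w_jz_j\le M(k),\ k=1,\dots,N\Big].$$

For any $x_1$, every robust feasible plan has at least this service level. Keeping the distributions of the $z_j$ fixed, we study

$$\alpha_N(\Gamma)\triangleq\inf_{\hat{\mathbf w}>\mathbf 0}\alpha(\hat{\mathbf w},\Gamma),$$

which is nondecreasing in $\Gamma$. The following assumptions are used only where stated.

**Assumption A** *Each $z_j$ has a bounded, even density that is nonincreasing on $[0,\infty)$.*

**Assumption B** *The $z_j$ are identically distributed, with variance $\sigma^2>0$.*

The triangle and uniform distributions satisfy Assumption A. We use two classical facts about symmetric unimodal distributions [DJ88, Chapter 1]. They are closed under convolution. They are also exactly the distributions of products $RU$, where $R\ge0$ and $U$ are independent and $U$ is uniform on $[-1,1]$. In particular, Assumptions A and B imply $\sigma^2\le1/3$.

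### 2.2 A Recursion for the Normalized Demand

Let $d\triangleq\lceil\Gamma\rceil-1$, so that $d<\Gamma\le d+1$. No stockout is possible in the first $d$ periods.

For $k\ge d$, let $A_k$ index the $d$ largest of $\hat w_1,\dots,\hat w_k$, with ties broken arbitrarily. For $k>d$, let $p_k$ be the $(d+1)$th largest of these numbers, and define

$$Y_k\triangleq\sum_{j\le k}\min\{\hat w_j/p_k,1\}\,z_j,\qquad E_k\triangleq\{Y_i\le\Gamma\text{ for all }d<i\le k\}.$$

Set $p_d=0$ and $Y_d=Z(A_d)$, and let $E_d$ be the sure event.

**Lemma 1** *(a) $\alpha(\hat{\mathbf w},\Gamma)\ge\mathbf P[E_N]$.*

*(b) For $d\le k<N$ there are constants $\lambda_k,\gamma_{k+1}\in[0,1]$ such that*

$$Y_{k+1}=\lambda_kY_k+(1-\lambda_k)Z(A_k)+\gamma_{k+1}z_{k+1}.\tag{1}$$

*Proof:* (a) For $k>d$ we have $M(k)=\Gamma p_k+\sum_{j\le k}(\hat w_j-p_k)^+$. Since $z_j\le1$, the inequality $Y_k\le\Gamma$ implies

$$\sum_{j\le k}\hat w_jz_j=p_kY_k+\sum_{j\le k}(\hat w_j-p_k)^+z_j\le M(k).$$

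(b) Order statistics interlace when one number is added. Hence $\hat w_j\ge p_{k+1}\ge p_k$ for $j\in A_k$, while $\hat w_j\le p_k$ for all other $j\le k$. In passing from $Y_k$ to $Y_{k+1}$, the coefficients indexed by $A_k$ remain equal to one, and the others are multiplied by $p_k/p_{k+1}$. Take $\lambda_k=p_k/p_{k+1}$ and $\gamma_{k+1}=\min\{\hat w_{k+1}/p_{k+1},1\}$. □

For comparison, we record what classical reflection gives for symmetric deviations. The variable $Y_k$ is the average over $s\in(0,p_k)$ of $Z(\{j\le k:\hat w_j>s\})$. Stop at the first $k$ at which one of these sums exceeds $\Gamma$. With probability at least $1/2$, that sum is no smaller at time $N$. Lévy's inequality, applied with the periods sorted by range, then yields

$$1-\alpha_N(\Gamma)\le4\,\mathbf P[S_N>\Gamma].$$

Theorem 3 will show that the limiting constant is $2$ for risks up to $\epsilon^*$.

### 2.3 Splitting the Horizon

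Fix $n\in\{d+1,\dots,N\}$ and $\delta\ge0$. Call functions $f_d,\dots,f_n:\mathbb R\to[-1,1]$ *$\delta$-admissible* if each is odd, nondecreasing, and concave on $[0,\infty)$, and

$$\mathbf E[f_k(y-\gamma z_k)]\ge f_{k-1}(y)-\delta\qquad\text{for }y\ge0,\ \gamma\in[0,1],\ d<k\le n.\tag{2}$$

**Lemma 2** *For any $\delta$-admissible functions there is a $t\in\{d,\dots,n-1\}$ such that*

$$\mathbf P[E_n]\ge\mathbf P[E_t]\;\mathbf E\big[f_t(\Gamma-Z(A_t))\big]-(n-t)\delta.$$

*Proof:* Define

$$V_k=\mathbf E\big[1_{E_k}f_k(\Gamma-Y_k)\big],\qquad W_k=\mathbf P[E_k]\,\mathbf E\big[f_k(\Gamma-Z(A_k))\big].$$

Then $\mathbf P[E_n]\ge V_n$ and $V_d=W_d$. Note that $\Gamma-Y_k\ge0$ on $E_k$, and that $\Gamma-Z(A_k)\ge\Gamma-d>0$ always. For $d\le k<n$,

$$\begin{aligned}
V_{k+1}&\ge\mathbf E\big[1_{E_k}f_{k+1}(\Gamma-Y_{k+1})\big]\\
&\ge\mathbf E\Big[1_{E_k}f_k\big(\lambda_k(\Gamma-Y_k)+(1-\lambda_k)(\Gamma-Z(A_k))\big)\Big]-\delta\\
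&\ge\lambda_kV_k+(1-\lambda_k)\,\mathbf E\big[1_{E_k}f_k(\Gamma-Z(A_k))\big]-\delta\\
&\ge\lambda_kV_k+(1-\lambda_k)W_k-\delta.
\end{aligned}$$

The first inequality holds because $f_{k+1}(\Gamma-Y_{k+1})\le0$ on $E_k\setminus E_{k+1}$. The second follows from (1) and (2) by conditioning on $z_1,\dots,z_k$. The third is concavity.

The fourth is Harris's inequality [Har60, EPW67]: two bounded, coordinatewise nonincreasing functions of independent random variables have nonnegative covariance. It applies because every $Y_i$ has nonnegative coefficients, so that $1_{E_k}$ is nonincreasing.

Thus $V_{k+1}\ge\min\{V_k,W_k\}-\delta$. Apply this for $k=n-1,n-2,\dots$, and stop at the first index $t$ with $W_t\le V_t$. This happens at $t=d$ at the latest. □

The next lemma shows that suitable ranges do make the demand process restart.

**Lemma 3** *For every partition of $\{1,\dots,N\}$ into consecutive intervals $I_1,\dots,I_m$,*

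$$\alpha_N(\Gamma)\le\prod_{i=1}^m\mathbf P\Big[\max_{k\in I_i}\sum_{j\in I_i,\,j\le k}z_j\le\Gamma\Big].$$

*Proof:* Let $\hat w_j=Q^i$ for $j\in I_i$, where $Q>1$. For $k\in I_i$ we have $M(k)\le\Gamma Q^i$, and the earlier intervals contribute at most $NQ^{i-1}$ in absolute value to $\sum_{j\le k}\hat w_jz_j$. If there is no stockout, all the partial sums in the statement are therefore at most $\Gamma+N/Q$. Use independence and let $Q\to\infty$. □

## 3 Bounds on the Whole-Horizon Stockout Probability

### 3.1 Distribution-Dependent Bounds

Write $s(k)\triangleq\mathbf P[|S_k|\le\Gamma]$.

**Theorem 1** *Let Assumption A be in effect.*

*(a) For every $\hat{\mathbf w}$ there are integers $d=t_0<t_1<\dots<t_m=N$ such that*

$$\alpha(\hat{\mathbf w},\Gamma)\ge\prod_{i=1}^m\mathbf P\Big[\big|Z(A_{t_{i-1}})+S_{t_i}-S_{t_{i-1}}\big|\le\Gamma\Big].$$

*(b) If Assumption B also holds, then*

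$$\alpha_N(\Gamma)\ge\min_{n_1+\dots+n_m=N-d}\ \prod_{i=1}^ms(n_i+d),\tag{3}$$

*where the minimum is over all $m\ge1$ and all positive integers $n_i$. Consequently,*

$$1-\alpha_N(\Gamma)\le(N-d)\max_{d<k\le N}\frac{\mathbf P[|S_k|>\Gamma]}{k-d}.\tag{4}$$

*(c) $\alpha_N(\Gamma)\le\mathbf P[|S_N|\le\Gamma+1]$.*

*Proof:* (a) Fix $n$ and put $f_k(y)=\mathbf E[\operatorname{sign}(y-(S_n-S_k))]$, with $\operatorname{sign}(0)=0$. These functions are odd and nondecreasing. For $k<n$ and $y\ge0$ we have $f_k(y)=\mathbf P[|S_n-S_k|\le y]$, which is concave by unimodality. The function $f_n=\operatorname{sign}$ is also concave on $[0,\infty)$.

For $y\ge0$, the map $a\mapsto f_k(y+a)+f_k(y-a)$ is nonincreasing on $[0,\infty)$. For $a\le y$ this follows from concavity. For $a\ge y$ the map equals $f_k(a+y)-f_k(a-y)$, the increment of a concave function over an interval of fixed length moving to the right. Since $z_k$ is symmetric, we obtain

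$$\mathbf E[f_k(y-\gamma z_k)]\ge\mathbf E[f_k(y-z_k)]=f_{k-1}(y),\qquad y\ge0,\ \gamma\in[0,1].\tag{5}$$

The functions are thus $0$-admissible. By symmetry,

$$\mathbf E[f_t(\Gamma-Z(A_t))]=\mathbf P[|Z(A_t)+S_n-S_t|\le\Gamma].$$

Apply Lemma 2 with $n=N$, then with $n$ equal to the resulting $t$, and so on until $d$ is reached. Lemma 1(a) completes the proof.

(b) The $i$th factor in (a) involves $t_i-t_{i-1}+d$ distinct deviations, which gives (3). Inequality (4) follows from $1-\prod_is(n_i+d)\le\sum_i(1-s(n_i+d))$.

(c) When $S_k$ first exceeds $\Gamma$, it is at most $\Gamma+1$. The sum of the remaining deviations is positive with probability at most $1/2$. Hence $\mathbf P[S_N>\Gamma+1]\le\frac12\mathbf P[\max_kS_k>\Gamma]$. Now use Lemma 3 with $m=1$. □

Given the numbers $s(k)$, Bound (3) can be computed by dynamic programming in $O(N^2)$ operations.

For symmetric deviations satisfying Assumption B, Proposition 2(a) of [KBP15] bounds the stockout probability of period $k$ by

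$$B(k)\triangleq\inf_{\theta\ge0}e^{-\theta\Gamma}G(\theta)^k,\qquad G(\theta)\triangleq\mathbf E[e^{\theta z_1}].$$

The next theorem replaces the union bound $\sum_kB(k)$ by its last term.

**Theorem 2** *Let Assumptions A and B be in effect, and suppose that*

$$\Gamma\ge4\qquad\text{and}\qquad(1-\Gamma/N)\,\Gamma\ge\sqrt{2\sigma^2N+1}.\tag{6}$$

*Then $1-\alpha_N(\Gamma)\le B(N)$.*

*Proof:* We first show that $\mathbf P[|S_k|>\Gamma]\le B(k)$. Write $S_k=RU$ in distribution, as in Section 2.1. For $R>\Gamma$ and $\theta>0$,

$$\theta(R-\Gamma)\le\sinh(\theta(R-\Gamma))\le e^{-\theta\Gamma}\sinh(\theta R).$$

Dividing by $\theta R$ gives $\mathbf P[|RU|>\Gamma\mid R]\le e^{-\theta\Gamma}\mathbf E[e^{\theta RU}\mid R]$. This is trivial for $R\le\Gamma$, and the claim follows by taking expectations.

By (4), it remains to show that $B(k)/(k-d)$ is nondecreasing on $\{d+1,\dots,N\}$. With $j=k-d$, we need

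$$B(k-1)\le(1-1/j)B(k),\qquad2\le j\le N-d.\tag{7}$$

If $\Gamma/k\ge\operatorname{ess\,sup}z_1$, then $B(k-1)=0$. Otherwise $B(k)$ is attained at a $\theta>0$ with $G'(\theta)/G(\theta)=\Gamma/k$. Put $\mu=1-1/G(\theta)$. Using this $\theta$ in $B(k-1)$ gives $B(k-1)\le(1-\mu)B(k)$, so it suffices to prove $\mu\ge1/j$.

Symmetry, the Cauchy–Schwarz inequality and $|z_1|\le1$ yield

$$G'(\theta)^2=\big(\mathbf E[z_1\sinh\theta z_1]\big)^2\le\mathbf E[\cosh\theta z_1-1]\;\mathbf E[z_1^2(\cosh\theta z_1+1)]\le(G(\theta)-1)(2\sigma^2+G(\theta)-1).$$

Dividing by $G(\theta)^2$, we get $\Gamma^2/k^2\le2\sigma^2\mu+(1-2\sigma^2)\mu^2$. The right side increases in $\mu\ge0$. Hence $\mu\ge1/j$ whenever

$$\Gamma^2\ge\chi(j)\triangleq(1+d/j)^2(2\sigma^2j+1-2\sigma^2).$$

The function $\chi$ is a nonnegative combination of $j$, $1$, $1/j$ and $1/j^2$. It is therefore convex, and only the endpoints need checking. By (6) and $\sigma^2\le1/3$,

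$$\chi(2)\le\tfrac53\Big(\frac{3\Gamma}4\Big)^2\le\Gamma^2,\qquad\chi(N-d)\le\frac{2\sigma^2N+1}{(1-\Gamma/N)^2}\le\Gamma^2.$$

This proves (7). □

### 3.2 The Exact Limit

We now drop Assumptions A and B. Define $L(t)\triangleq-\log F_t(1)$ for $t>0$, with $L(0)=0$, and

$$H(T)\triangleq\max_{m\ge1}mL(T/m),\qquad\Psi(c)\triangleq e^{-H(1/c^2)}=\min_{m\ge1}\big(2\Phi(c\sqrt m)-1\big)^m.$$

Here $m$ ranges over the positive integers. The maximum is attained because $mL(T/m)\to0$ as $m\to\infty$. The following lemma says that seasons of equal size are worst. Its proof is in Appendix A.

**Lemma 4** *(a) If $a_1,\dots,a_m\ge0$ and $\sum_ia_i\le T$, then $\sum_iL(a_i)\le H(T)$. The function $H$ is continuous and increases strictly from $0$ to $\infty$.*

*(b) The equation $L(T)=2L(T/2)$ has a unique positive solution $T^*$, and $H(T)=L(T)$ if and only if $T\le T^*$. Moreover, $L(a)+L(T-a)<L(T)$ whenever $0<a<T<T^*$.*

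Let $c^*\triangleq(T^*)^{-1/2}$ and $\epsilon^*\triangleq2(1-\Phi(c^*))$. Thus $c^*$ is the positive solution of $2\Phi(c)-1=(2\Phi(c\sqrt2)-1)^2$. Numerically, $c^*\approx0.888$ and $\epsilon^*\approx0.374$.

**Theorem 3** *Let $z_1,z_2,\dots$ be independent mean-zero variables in $[-1,1]$ whose variances $\sigma_j^2$ are bounded away from zero. Put $v_N=\sum_{j\le N}\sigma_j^2$. If $\Gamma=\Gamma(N)$ satisfies $\Gamma/\sqrt{v_N}\to c\in(0,\infty)$, then*

$$\lim_{N\to\infty}\alpha_N(\Gamma)=\Psi(c).$$

*Equal ranges attain this limit if and only if $c\ge c^*$.*

*Proof:* Fix $m$ and divide the horizon into $m$ intervals, each of total variance $v_N/m+O(1)$. By the invariance principle for independent bounded variables, each factor in Lemma 3 tends to $2\Phi(c\sqrt m)-1$. Hence $\limsup\alpha_N(\Gamma)\le\Psi(c)$.

For the lower bound, note that $\Gamma$ has order $\sqrt N$. Let $\tau=N^{2/5}$ and $\kappa=N^{3/10}$, and take $N$ large enough that $\kappa<\Gamma$. For fixed $n$, put

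$$f_k=F_{\tau^2+v_n-v_k}.$$

We check that these functions are $\tau^{-3}$-admissible. Only (2) needs proof. For $v\ge\tau^2$ we have $|F_v'''|\le0.8\,\tau^{-3}$. Let $\xi$ be normal with mean zero and variance $\sigma_k^2$, so that $\mathbf E|\xi|^3\le1.6$. The first two moments of $\xi$ and $z_k$ agree. Taylor's theorem therefore gives, for $y\ge0$ and $\gamma\in[0,1]$,

$$\mathbf E[F_v(y-\gamma z_k)]\ge\mathbf E[F_v(y-\gamma\xi)]-\tau^{-3}=F_{v+\gamma^2\sigma_k^2}(y)-\tau^{-3}\ge F_{v+\sigma_k^2}(y)-\tau^{-3}.$$

This is (2).

By Hoeffding's inequality, $\mathbf P[Z(A_t)>\kappa]\le\beta\triangleq\exp(-\kappa^2/(2\Gamma))$. Since $f_t(\Gamma-Z(A_t))\ge0$, we have

$$\mathbf E[f_t(\Gamma-Z(A_t))]\ge f_t(\Gamma-\kappa)-\beta.$$

Now iterate Lemma 2 as in the proof of Theorem 1. The factors $f_t(\Gamma-\kappa)$ lie in $[0,1]$, so the errors at most add up. We obtain $d=t_0<\dots<t_m=N$ with

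$$\alpha(\hat{\mathbf w},\Gamma)\ge\exp\Big(-\sum_{i=1}^mL(\omega+a_i)\Big)-N(\tau^{-3}+\beta),\tag{8}$$

where

$$\omega=\frac{\tau^2}{(\Gamma-\kappa)^2}=O(N^{-1/5}),\qquad a_i=\frac{v_{t_i}-v_{t_{i-1}}}{(\Gamma-\kappa)^2}.$$

The last term of (8) tends to zero.

The indices with $a_i\le\sqrt\omega$ contribute at most $NL(2\sqrt\omega)$ to the sum for large $N$. This tends to zero, since $L(t)=O(e^{-1/(2t)})$ as $t\to0$. For the other indices, $\omega+a_i\le(1+\sqrt\omega)a_i$. By Lemma 4(a), they contribute at most

$$H\Big(\frac{(1+\sqrt\omega)\,v_N}{(\Gamma-\kappa)^2}\Big)\longrightarrow H(1/c^2).$$

These estimates are uniform in $\hat{\mathbf w}$, so $\liminf\alpha_N(\Gamma)\ge\Psi(c)$.

Finally, equal ranges have service level $\mathbf P[\max_kS_k\le\Gamma]$, which tends to $e^{-L(1/c^2)}$. The last assertion follows from Lemma 4(b). □

For a standard Brownian motion $X$ and a nondecreasing boundary $b$, the inequality of [HR55, BM61] bounds the crossing probability by $\int_0^\infty b^{-2}$. Our argument gives the best one-sided bound in terms of this integral.

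**Proposition 1** *Let $T>0$. Over all nondecreasing $b:[0,\infty)\to(0,\infty]$ with $\int_0^\infty b(s)^{-2}ds\le T$,*

$$\inf_b\ \mathbf P[X_s\le b(s)\text{ for all }s\ge0]=\min_{m\ge1}\big(2\Phi(\sqrt{m/T})-1\big)^m.$$

*Proof:* First let $b=b_k<\infty$ on $(s_{k-1},s_k]$ for $k=1,\dots,n$, where $s_0=0$, and let $b=\infty$ afterwards. In this proof, $E_k$ is the event of no crossing up to time $s_k$, and $T_k=\int_0^{s_k}b^{-2}$. Put $V_n=\mathbf P[E_n]$ and

$$V_k=\mathbf E\big[1_{E_k}F_{T_n-T_k}(1-X_{s_k}/b_k)\big],\qquad1\le k<n.$$

Scaling and the Markov property give $V_1=F_{T_n}(1)$. Together with concavity they also give, for $\lambda=b_k/b_{k+1}$,

$$V_{k+1}=\mathbf E\big[1_{E_k}F_{T_n-T_k}(1-X_{s_k}/b_{k+1})\big]\ge\lambda V_k+(1-\lambda)\mathbf P[E_k]F_{T_n-T_k}(1).$$

As in Lemma 2, $\mathbf P[E_n]\ge\mathbf P[E_t]F_{T_n-T_t}(1)$ for some $0\le t<n$. Iteration and Lemma 4(a) yield $\mathbf P[E_n]\ge e^{-H(T)}$.

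For general $b$, use the step boundaries equal to $b(2^{-n}\lceil2^ns\rceil)$ for $s\le n$ and to $\infty$ afterwards. They dominate $b$ and decrease to it outside a countable set. Since $X$ is continuous and $b$ is nondecreasing, their no-crossing events decrease to that of $b$. The lower bound follows.

For sharpness, let $b=Q^i$ on consecutive intervals of lengths $Q^{2i}T/m$, $i=1,\dots,m$, and let $b=\infty$ afterwards. As $Q\to\infty$, the value of $X$ at the start of the $i$th interval, divided by $Q^i$, tends to zero in probability. The no-crossing probability therefore tends to $F_{T/m}(1)^m$. □

### 3.3 The Inverse Problem

For a risk $\epsilon\in(0,1)$, define the *smallest safe budget*

$$\Gamma_N(\epsilon)\triangleq\inf\{\Gamma\in(0,N]\mid\alpha_N(\Gamma)\ge1-\epsilon\}.$$

**Corollary 1** *For deviations as in Theorem 3 and every $\epsilon\in(0,1)$,*

$$\lim_{N\to\infty}\frac{\Gamma_N(\epsilon)}{\sqrt{v_N}}=\max_{m\ge1}\frac1{\sqrt m}\,\Phi^{-1}\Big(\frac{1+(1-\epsilon)^{1/m}}2\Big).$$

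*The limit equals $\Phi^{-1}(1-\epsilon/2)$ if and only if $\epsilon\le\epsilon^*$.*

*Proof:* By Lemma 4(a), $\Psi$ is continuous and increases strictly from $0$ to $1$. Theorem 3 and the monotonicity of $\alpha_N$ show that the limit is $\Psi^{-1}(1-\epsilon)$, which is the stated maximum. The last claim follows from Lemma 4(b). □

Under Assumptions A and B, the error $o(\sqrt N)$ can be reduced to one unit.

**Theorem 4** *Let Assumptions A and B be in effect, and fix $\epsilon\in(0,\epsilon^*)$. Let $q_N$ be the smallest number with $\mathbf P[|S_N|\le q_N]=1-\epsilon$. Then, for all sufficiently large $N$,*

$$q_N-1\le\Gamma_N(\epsilon)\le q_N.$$

*Proof:* The lower bound holds for every $N$ by Theorem 1(c).

For the upper bound, take $\Gamma=q_N$. By the central limit theorem, $\Gamma/(\sigma\sqrt N)\to c=\Phi^{-1}(1-\epsilon/2)$, and $T\triangleq c^{-2}<T^*$. Put $\ell(n)=-\log s(n+d)$, so that $\ell(0)=0$. By (3), it suffices to show that for large $N$,

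$$\sum_i\ell(n_i)\le\ell(N-d)\qquad\text{whenever }\sum_in_i=N-d.\tag{9}$$

We need two estimates.

First, (5) with $\gamma=0$ shows that $s(k)$ is nonincreasing. Hence $s(k)\ge1-\epsilon$ for $k\le N$. Using $-\log s\le(1-s)/s$, Hoeffding's inequality, $e^{-x}\le6x^{-3}$ and $d=O(\sqrt N)$, we get

$$\ell(n)\le\frac2{1-\epsilon}\exp\Big(-\frac{\Gamma^2}{2(n+d)}\Big)\le C\big((n/N)^3+N^{-3/2}\big),\qquad1\le n\le N-d,\tag{10}$$

where $C$ depends on neither $n$ nor $N$.

Second, let $\psi$ be the characteristic function of $z_1$. For $k\ge3$, Fourier inversion gives

$$s(k-1)-s(k)=\frac2\pi\int_0^\infty\frac{\sin(\Gamma u)}u\,\psi(u)^{k-1}(1-\psi(u))\,du.$$

We have $0\le1-\psi(u)\le\sigma^2u^2/2$, and $|\psi(u)|\le e^{-\sigma^2u^2/4}$ on some interval $[0,u_0]$. Because $z_1$ has a bounded density, $\psi^2$ is integrable and $\sup_{u\ge u_0}|\psi(u)|<1$. The integral over $[u_0,\infty)$ is therefore exponentially small in $k$. On $[0,u_0]$, substitute $u=x/(\sigma\sqrt N)$ and use dominated convergence. Along every sequence with $k/N\to1$,

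$$N\big(s(k-1)-s(k)\big)\longrightarrow\frac1\pi\int_0^\infty x\sin(cx)\,e^{-x^2/2}dx=c\,\varphi(c)>0.\tag{11}$$

Suppose now that (9) fails for infinitely many $N$. Order the parts of a violating partition as $n_1\ge n_2\ge\cdots$, and pad the list with zeros. Pass to a subsequence on which $n_i/N\to x_i$ for every $i$. Then $\sum_ix_i\le1$.

By the central limit theorem when $x_i>0$, and by (10) when $x_i=0$, we have $\ell(n_i)\to L(Tx_i)$. Since $n_i\le N/i$, inequality (10) also gives $\sum_{i>I}\ell(n_i)\le C(I^{-2}+N^{-1/2})$ for every $I$. Passing to the limit yields $\sum_iL(Tx_i)\ge L(T)$, and in particular $x_1>0$. If $x_1<1$, Lemma 4 would give

$$\sum_iL(Tx_i)\le L(Tx_1)+H(T(1-x_1))=L(Tx_1)+L(T(1-x_1))<L(T).$$

Hence $x_1=1$.

The number $h=N-d-n_1$ thus satisfies $1\le h=o(N)$. There are at most $h$ nonzero parts besides $n_1$, so (10) gives

$$\sum_{i\ge2}\ell(n_i)\le C\big((h/N)^3+hN^{-3/2}\big)=o(h/N).$$

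On the other hand, (11) holds uniformly for $N-h<k\le N$. For large $N$, therefore,

$$\ell(N-d)-\ell(n_1)\ge s(N-h)-s(N)\ge\tfrac12c\,\varphi(c)\,h/N.$$

The partition satisfies (9) after all, a contradiction. □

### 3.4 Numerical Results

We revisit the example of [KBP15, Section 3.4], with $N=30$ and $\epsilon=0.05$. There, $B(N)\le0.05$ is achieved with $\Gamma=5.45$ for the triangle distribution ($\sigma^2=1/6$) and with $\Gamma=7.68$ for the uniform distribution ($\sigma^2=1/3$). Both budgets satisfy (6), whose second inequality reads approximately $4.46\ge3.32$ and $5.71\ge4.58$, respectively. By Theorem 2, they already ensure a whole-horizon service level of 95%.

Bound (4) certifies smaller budgets. He, Tkocz and Wyczesany [HTW23, Theorem 1] proved that a linear combination $S$ of independent uniform variables on $[-1,1]$, with variance $v>0$, satisfies

$$\mathbf P[|S|>y]\le2C_*\big(1-\Phi(y/\sqrt v)\big),\qquad y>0,\quad C_*=1.345118\ldots.$$

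This covers both distributions, since a triangle variable is the average of two independent uniform variables.

Because $\varphi(x)\ge x(1-\Phi(x))$, the function $k\mapsto\big(1-\Phi(\Gamma/(\sigma\sqrt k))\big)/(k-d)$ is nondecreasing wherever $\Gamma^2(k-d)\ge2\sigma^2k^2$. By concavity, this condition holds on $[d+1,N]$ if it holds at both endpoints. In that case (4) gives

$$1-\alpha_N(\Gamma)\le2C_*\big(1-\Phi(\Gamma/(\sigma\sqrt N))\big).\tag{12}$$

For $\Gamma=4.67$ (triangle) and $\Gamma=6.60$ (uniform), the endpoint conditions hold and $\Gamma/(\sigma\sqrt N)>2.087$. Bound (12) is then below $0.05$.

**Table 1** Budgets for $N=30$ and $\epsilon=0.05$.

| Method | Guarantee | Triangle | Uniform |
|---|---|---|---|
| Exponential bound of [BS04], as reported in [KBP15] | each period | 13.42 | 13.42 |
| *A priori* bound of [KBP15] | each period | 5.45 | 7.68 |
| Bound (12) | whole horizon | 4.67 | 6.60 |
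| Limit formula of Corollary 1 | asymptotic only | 4.38 | 6.20 |

Bound (12) provides the stronger guarantee with budgets about 14% below the *a priori* budgets of [KBP15]. The solution-dependent budgets of that paper are smaller still, but they are fitted to given ranges and protect one period at a time.

## 4 Conclusion

We studied the service level that a single uncertainty budget guarantees over the whole horizon, uniformly in the demand ranges. A concavity argument bounds it from below by splitting the horizon into seasons. For independent deviations with variances bounded away from zero, this gives the exact limiting service level and the leading term of the smallest safe budget at every risk. For identically distributed deviations with a bounded, symmetric, unimodal density, it also gives finite-horizon bounds. These locate the smallest safe budget within one unit when $\epsilon<\epsilon^*$ and $N$ is large.

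Two questions remain open. Theorem 4 does not say explicitly how large $N$ must be, although Bound (3) can be evaluated for any given horizon. We have also not identified the exact worst-case ranges for finite $N$.

## Appendix

### A Proof of Lemma 4

*Proof:* Define

$$r(t)\triangleq L'(t)=\frac{t^{-3/2}\varphi(t^{-1/2})}{F_t(1)},\qquad\eta(t)\triangleq\frac1{2t^2}-\frac3{2t},\qquad D\triangleq\frac{r'}r=r+\eta.$$

The series $2\Phi(x)-1=2\varphi(x)(x+x^3/3+x^5/15+\cdots)$ gives $r(t)<1/(2t+2/3)$.

We first show that $r$ is unimodal. We have $D>0$ on $(0,1/3]$, where $\eta\ge0$. The bound on $r$ gives $D<0$ on $[1/2,\infty)$ and $D(4/9)<9/14-27/32<0$. At any zero of $D$ in $(0,1/2)$ we have $D'=rD+\eta'=\eta'<0$. Hence $D$ has exactly one zero $t_0$, and $t_0\in(1/3,4/9)$. The function $r$ increases strictly before $t_0$ and decreases strictly after it. Moreover,

$$r\le r(t_0)=-\eta(t_0)<1,\qquad K\triangleq-\eta'(t_0)\in(7/2,\,14).$$

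Next we show that $D'+K$ has the sign of $t-t_0$. It vanishes at $t_0$. At any of its zeros in $(0,1/2]$,

$$D''=rD^2+rD'+\eta''\ge-K+\frac{3(1-t)}{t^4}\ge-14+24>0.$$

So $t_0$ is its only zero in that interval, and the sign changes there from negative to positive. For $t\ge1/2$ we have $\eta\ge-9/8$ and $\eta'\ge-2$, and hence

$$D'=r^2+r\eta+\eta'\ge-25/8>-K.$$

It follows that $D^2/2+K\log r$, whose derivative is $D(D'+K)$, is strictly decreasing. If $a<b$ and $r(a)=r(b)$, then $D(a)>0$ and $D(a)^2>D(b)^2$. Therefore

$$0<a<b,\quad r(a)=r(b)\quad\Longrightarrow\quad r'(a)+r'(b)>0.\tag{13}$$

(a) Since $L$ is increasing, we may assume $\sum_ia_i=T$. The continuous function $\sum_iL(a_i)$ attains its maximum on this simplex. Suppose a maximizer had two positive coordinates $a<b$. The first- and second-order conditions for shifting mass between them would give $r(a)=r(b)$ and $r'(a)+r'(b)\le0$, contrary to (13). Thus the positive coordinates of every maximizer are equal, and the maximum is at most $H(T)$.

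Each map $T\mapsto mL(T/m)$ is strictly increasing and $1$-Lipschitz. As the maximum over $m$ is attained, $H$ has both properties. Finally, $H(0)=0$ and $H(T)\ge L(T)\to\infty$.

(b) Let $\rho(t)=L(t)/t$. Its derivative has the sign of $tr(t)-L(t)$. The latter function tends to zero at $0$ and has derivative $tr'(t)$. It tends to $-\infty$ as $t\to\infty$, because $tr(t)<1/2$. Hence $\rho$ increases strictly up to some point $t_1$ and decreases strictly afterwards.

Consequently, $\rho(T)-\rho(T/2)$ is positive on $(0,t_1]$, strictly decreasing on $[t_1,2t_1]$, and negative on $[2t_1,\infty)$. It has a unique zero $T^*\in(t_1,2t_1)$. For $0<T\le T^*$ and $m\ge2$ we have $\rho(T)\ge\rho(T/2)\ge\rho(T/m)$, so $H(T)=L(T)$. For $T>T^*$ we have $H(T)\ge2L(T/2)>L(T)$.

Finally, let $T<T^*$. By the proof of (a), the only possible interior maximizer of $L(a)+L(T-a)$ on $[0,T]$ is $a=T/2$. Since $2L(T/2)<L(T)$, the maximum is attained only at the endpoints. □
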